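# Support Vectors, Bottlenecks, and Depth-Free Generalization in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Leaky-ReLU network is a linear classifier on features indexed by its paths. Snyder and Vishwanath showed that if this classifier has maximum margin and $s$ support vectors, then a network of depth $d$ and width $\Omega$ has sample complexity with leading term $ds\Omega/\epsilon$. This paper removes the depth under the same assumptions, obtaining sample complexity $O((s\Omega+s\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$. The proof shows that such a network reaches a weight matrix of rank one within polylogarithmically many layers, and that a neuron far below this bottleneck depends on only a small fraction of the support vectors. A matching lower bound shows that, at fixed confidence, neither of the terms involving $s$ can be improved.

## I. INTRODUCTION

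Deep networks often generalize better than their size suggests. One way to account for this is to describe a trained network by a few of its training samples, as one describes a support vector machine (SVM).

Snyder and Vishwanath [1] carried this out for networks whose products of weights along paths form a max-margin classifier. For a network with $n=d\Omega$ neurons, $m$ samples and at most $s$ support vectors, their main theorem bounds the risk, with probability $1-\delta$, by

$$\frac{n+ns+s+s\ln(m/s)+\ln(1/\delta)}{m-s}. \tag{1}$$

The term $ns$ pays for the state of every neuron on every support vector. They expected that the factor $n$ could be reduced. We show that it can be replaced by the width of a single layer, and by nothing asymptotically smaller.

Our contributions are the following.

1. We prove the risk bound $O((s\Omega+s\ln(em/s)+\ln(1/\delta))/m)$ simultaneously for all depths. It covers ReLU, Leaky-ReLU and absolute value networks (Theorem 1).
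2. We show that few support vectors force a rank-one weight matrix within $O(\log s)$ layers when both slopes are nonzero, and within $O(\log^2 s)$ layers for ReLU (Theorem 2). All neuron states up to that matrix can be encoded in $O(s\Omega)$ bits (Theorem 3).
3. We construct max-margin networks whose risk matches the bound at fixed confidence (Theorem 4).
4. We show that the max-margin assumption can be dropped at the price of a factor $\log^2 s$ (Theorem 5).

## II. RELATED WORK

The closest work is [1], whose setting and assumptions we adopt. A related factorization over paths appears in [2]. We know of no earlier sharpening of (1) under these assumptions.

Other bounds for deep networks depend on different quantities. A piecewise linear network with $W$ weights has VC dimension $O(Wd\log W)$, and this is nearly tight [3]. That bound grows with both depth and input dimension. The size-independent bounds of [4] require control of weight norms. Norm minimization is also known to favor approximately low-rank layers in deep ReLU networks [5]. The bottleneck found here is exact, and it follows from a linear dependence with no condition on norms.

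Sample compression originates in [6]. Stable compression schemes, including the SVM with a fixed feature map, avoid the factor $\ln(m/s)$ [7], [8]. Theorem 4 shows that this factor is necessary for the learned feature maps of [1].

Several of our tools are borrowed. Removing terms of a tensor decomposition by contraction is a form of the substitution method [9]. For ReLU we choose the contractions by the isolation technique of Valiant and Vazirani [10]. We also use layer-by-layer sign counting as in [3], an argument of Flanders on matrices of maximal rank [11], and the splitting theorem of Lovitz and Petrov [12].

## III. ON NETWORKS WITH FEW SUPPORT VECTORS

### A. Notation and Setting

As in [1], there are no biases, and the nonlinearity is $\rho(t)=\beta t$ for $t<0$ and $\rho(t)=\gamma t$ for $t\ge0$. A network $w=(A^{(d)},\dots,A^{(0)})$ has $d\ge1$ hidden layers, of widths $\Omega_1,\dots,\Omega_d\le\Omega$. For $x\in\mathbb R^f$, put

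$$z^1(x)=A^{(0)}x,\qquad z^{l+1}(x)=A^{(l)}\rho(z^l(x)),\qquad \mathcal N_w(x)=z^{d+1}(x).$$

The network predicts $+1$ if $\mathcal N_w(x)\ge0$ and $-1$ otherwise. Its error probability under $\mathcal D$ is $R_{\mathcal D}(w)$. The training sample $S=((x_k,y_k))_{k\le m}$ is drawn from $\mathcal D^m$.

The *pattern* $\sigma^l(x)$ lists the slopes used in layer $l$. Following the definition of $\rho$, its $i$th entry is $\gamma$ if $z^l_i(x)\ge0$ and $\beta$ otherwise. ReLU with slope $0$ at the origin is equivalent, after sign changes, to the case $\gamma=0$, which Theorem 5 covers. If no preactivation vanishes on the sample, the two conventions for ReLU give the same assumptions.

All constants, including those in $O(\cdot)$, are absolute. We make the usual measurability assumptions of VC theory.

### B. The Path Parameterization

Let $\Lambda(w)$ be the tensor whose entry $(i_d,\dots,i_0)$ is the product of the weights along that path. Define

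$$\psi^l(x)=\sigma^l(x)\otimes\cdots\otimes\sigma^1(x)\otimes x,\qquad U^l(x)=\sigma^d(x)\otimes\cdots\otimes\sigma^{l+1}(x),$$

with $\psi^0(x)=x$ and $U^d(x)=1$. The feature map is $\phi(x,w)=U^l(x)\otimes\psi^l(x)$, and $\mathcal N_w(x)=\langle\Lambda(w),\phi(x,w)\rangle$. A subscript $k$ on $\sigma^l$, $\psi^l$ or $U^l$ means evaluation at $x_k$.

For neuron $i$ of layer $l$, let $v_i^l$ collect the weight products along paths from the input to that neuron. Let $u_i^l$ collect those from the neuron to the output, with $l=0$ allowed for input coordinates. For $1\le l\le d$,

$$\Lambda(w)=\sum_i u_i^l\otimes e_i\otimes v_i^l,\qquad z_i^l(x)=\langle v_i^l,\psi^{l-1}(x)\rangle. \tag{2}$$

### C. Assumptions

The hypotheses of [1, Theorem 1] are as follows.

**Assumption 1 (Zero training error).** The network classifies $S$ correctly.

**Assumption 2 (Max-margin).** $\Lambda(w)$ is a positive multiple of the hard-margin SVM solution, that is, of the vector $V$ of least norm with $y_k\langle V,\phi(x_k,w)\rangle\ge1$ for all $k$.

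**Assumption 3 (At most $s$ support vectors).** $\Lambda(w)=\sum_kc_k\phi(x_k,w)$ with at most $s$ nonzero coefficients $c_k$.

### D. The Bottleneck

Call a network *reduced* if $\Lambda(w)\ne0$ and every hidden neuron has $u_i^l\ne0$ and $v_i^l\ne0$.

Any network with $\Lambda(w)\ne0$ becomes reduced when we delete the hidden neurons that lie on no path with nonzero product. A deleted neuron either always outputs zero or has zero weight into every remaining neuron of the next layer. The remaining preactivations and the output are therefore unchanged. The deletion restricts $\Lambda$ and $\phi$ to a set of coordinates containing the support of $\Lambda$, so it preserves each assumption.

The *bottleneck* of a reduced network is the least $L\ge1$ with $\operatorname{rank}A^{(L)}=1$. It exists because $A^{(d)}$ is a nonzero row. We say that the network is *spanned by* $x_1,\dots,x_s$ if $\Lambda(w)=\sum_{k\le s}c_k\phi(x_k,w)$ for some real $c_k$.

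## IV. SAMPLE COMPRESSION BOUNDS WITHOUT DEPTH

Our main result is the following (proof in Appendix D).

**Theorem 1.** *Let $\gamma\ne0$, $1\le s<m$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every network of width at most $\Omega$ and of any depth that satisfies Assumptions 1–3 has*

$$R_{\mathcal D}(w)\le C\,\frac{s\Omega+s\ln(em/s)+\ln(1/\delta)}{m}. \tag{3}$$

Like (1), this bound involves neither the input dimension nor any norm. The constant does not depend on $\beta$ or $\gamma$.

The argument has three steps. We first locate the bottleneck, then count the patterns up to it, and finally show that these patterns nearly determine the classifier.

For the first step, put $g=2+\lceil\log_2\min(s,\Omega)\rceil$ and

$$\varepsilon_j=\begin{cases}(2/3)^j,&\beta\ne0,\\ \exp\big(-\lfloor j/2\rfloor/(12g)\big),&\beta=0.\end{cases}$$

**Theorem 2.** *Let $\gamma\neq0$, and let a reduced network with bottleneck $L$ be spanned by $x_1,\dots,x_s$.*

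1. *For $1\le l<L$, each $v_i^l$ lies in the span of at most $s\varepsilon_{L-1-l}$ of the vectors $\psi_k^{l-1}$.*
2. *$L\le1+\log_{3/2}s$ if $\beta\ne0$, and $L\le2+24g\ln s$ if $\beta=0$.*

The proof is in Appendix A. Part 2 alone would replace $d$ in (1) by a power of $\log s$. Part 1 shows that the cost of describing a layer decays geometrically with its distance from the bottleneck. When $\beta\ne0$, summing these costs gives the next theorem. For ReLU the decay is slower, and the last layers need a separate argument (Appendix C).

**Theorem 3.** *Let $\gamma\ne0$ and fix $x_1,\dots,x_s$. Consider all reduced networks, of any depth and of width at most $\Omega$, that are spanned by these inputs and have nonzero output on each. The data*

$$\big(L,\ (\Omega_l)_{l\le L},\ (\sigma_k^l)_{l\le L,\,k\le s}\big)$$

*take at most $e^{Cs\Omega}$ values.*

Above the bottleneck, the network processes a single scalar. Those layers affect the max-margin problem through only two real numbers, so their patterns need not be recorded. Table I compares the resulting costs with those in [1].

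**Table I. Contributions to the numerator, up to constants**

| Step | Bound (1) | Bound (3) |
|---|---|---|
| Choosing the samples | $s\ln(em/s)$ | $s\ln(em/s)$ |
| Recording their patterns | $ds\Omega$ | $s\Omega$ |
| Recovering the classifier | $d\Omega$ | $L(\Omega+\ln m)$, absorbed by the rows above |

### A. On Optimality

The next result is proved in Appendix E.

**Theorem 4.** *There are constants $c,s_0>0$ with the following property. Let $\beta\ne\gamma$, $s\ge s_0$, $10\le\Omega\le2^{s/32}$ and $m\ge s\max(s,\Omega)$. Let $d=1$, or let $d$ be arbitrary if $\beta\gamma>0$. There are an input dimension and a distribution $\mathcal D$ such that, with probability at least $1/2$, some network of depth $d$ and width at most $\Omega$ satisfies Assumptions 1–3 and has*

$$R_{\mathcal D}(w)\ge c\,\frac{s\Omega+s\ln(em/s)}{m}.$$

In this range and at fixed confidence, (3) is thus the optimal depth-free bound. For Leaky-ReLU with distinct positive slopes, it is optimal at each depth separately.

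### B. On Weaker Assumptions and Further Research

Theorem 2 makes no use of the margin. This leads to a bound under weaker hypotheses, which also includes $\gamma=0$ (Appendix F).

**Theorem 5.** *Let $\beta,\gamma$ be arbitrary, $1\le s<m$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every network of width at most $\Omega$ and of any depth that satisfies Assumptions 1 and 3 has*

$$R_{\mathcal D}(w)\le C\,\frac{\ln^2(2s)\,\big(s\Omega+s\ln(em/s)\big)+\ln(1/\delta)}{m}.$$

We do not know whether the factor $\ln^2(2s)$ is needed. Our constants are also large, especially for ReLU, so (1) remains numerically smaller for shallow networks.

Theorem 2 shows that the exact assumptions are restrictive. If $\beta\gamma\ne0$, a reduced network with $L=d$ needs at least $(3/2)^{d-1}$ support vectors. This does not conflict with the experiments in [1], which count the support vectors of an SVM fitted afterwards to the learned features. A version for networks that satisfy Assumption 3 only approximately is the natural next question.

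## V. CONCLUSION

Under the assumptions of [1], the worst-case risk of a network is governed by its width times its number of support vectors. Depth contributes nothing further, because few support vectors force an early bottleneck and leave the layers below it little freedom.

## APPENDIX

### A. Theorem 2: Contractions and the Bottleneck

Let the network be reduced and spanned by $x_1,\dots,x_s$. When $\beta=0$, we absorb $\gamma$ into the weights and assume $\gamma=1$, so that patterns are $0/1$ vectors.

Write $Z[\xi]$ for the contraction of the last factor of a tensor $Z$ with a vector $\xi$. The tensors $Z[e_i]$ are its *slices*. A tensor $\tau$ *divides* $Z$ if $Z=Y\otimes\tau$ for some $Y$.

Put $\mathcal U_l=\operatorname{span}_i u_i^l$. For $l<d$ and any vector $h$,

$$\sum_ih_iu_i^l=\sum_j(A^{(l)}h)_j\,u_j^{l+1}\otimes e_j. \tag{4}$$

Thus slice $j$ of an element of $\mathcal U_l$ is a multiple of $u_j^{l+1}$, and contraction maps $\mathcal U_l$ into $\mathcal U_{l+1}$. Since the $u_j^{l+1}$ are nonzero, $\dim\mathcal U_l=\operatorname{rank}A^{(l)}$. This also holds for $l=d$.

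Apply a linear functional $b$ to the factors of $\Lambda(w)$ above layer $l$. By (2),

$$\kappa_iv_i^l=\sum_k\theta_k\,\sigma_{k,i}^l\,\psi_k^{l-1},\qquad \kappa_i=b(u_i^l),\quad\theta_k=c_k\,b(U_k^l). \tag{5}$$

A generic $b$ makes every $\kappa_i$ nonzero. For Theorem 2 we instead want one given $\kappa_i$ to be nonzero and most $\theta_k$ to vanish. Say that a vector $\xi$, used at layer $l$, *removes* $k$ if $\langle\xi,\sigma_k^l\rangle=0$.

**Lemma 1.** *Let $\beta\gamma\ne0$, $l+1<L$, $0\ne Z\in\mathcal U_l$ and $K\subseteq[s]$. Some $\xi$ at layer $l+1$ has $Z[\xi]\ne0$ and removes at least a third of $K$.*

*Proof.* Choose $i$ with $Z[e_i]\ne0$. As $\dim\mathcal U_{l+1}\ge2$, some $u_j^{l+1}$ is linearly independent of $u_i^{l+1}$. Then $Z[e_i-\lambda e_j]\ne0$ for every $\lambda$. The ratio $\sigma_{k,i}^{l+1}/\sigma_{k,j}^{l+1}$ takes at most three values. Let $\lambda$ be its most frequent value on $K$. ∎

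**Lemma 2.** *Let $V$ be a vector space and $0\ne Z\in V\otimes\mathbb R^{\Omega_{l+2}}\otimes\mathbb R^{\Omega_{l+1}}$. Suppose the patterns are $0/1$ vectors, $K\subseteq[s]$, and $\sigma_k^{l+2}\otimes\sigma_k^{l+1}$ divides $Z$ for no $k\in K$. Then there are $\xi,\xi'$ with $Z[\xi][\xi']\ne0$ that together remove at least $|K|/(12g)$ elements of $K$.*

*Proof.* We first prove a one-layer claim. If $Z'\ne0$ is divided by none of the $0/1$ vectors $\sigma_k$, $k\in K'\subseteq[s]$, then some $\xi$ with $Z'[\xi]\ne0$ removes at least $|K'|/(6g)$ of them.

Suppose slices $i$ and $j$ of $Z'$ are nonzero and different. Each of $e_i$, $e_j$ and $e_i-e_j$ gives a nonzero contraction, and every $k$ is removed by one of the three. The claim follows in this case.

Otherwise $Z'=Y\otimes\mathbf 1_P$ for a nonempty set $P$. Fix $i\in P$. Put $\zeta_j=e_i-e_j$ for $j\in P$ and $\zeta_j=e_j$ for $j\notin P$. For any set $J$, the vector $\xi=e_i-\sum_{j\in J}\zeta_j$ satisfies $Z'[\xi]=Y\ne0$.

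Let $B_k\ne\emptyset$ be the set of coordinates where $\sigma_k$ differs from $\mathbf 1_P$. If $\sigma_{k,i}=0$, then $J=\emptyset$ removes $k$. If $\sigma_{k,i}=1$, then $\langle\xi,\sigma_k\rangle=1-|J\cap B_k|$.

Take a set $Q$ of at most $\min(s,\Omega)$ coordinates that meets every $B_k$. Choose $p$ uniformly among the $g$ values $0,1,\frac12,\dots,2^{-(g-2)}$. Include each element of $Q$ in $J$ independently with probability $p$. For $a=|B_k\cap Q|$, one value of $p$ has $1/2<ap\le1$, and for that value

$$\Pr\big[|J\cap B_k|=1\big]=ap(1-p)^{a-1}\ge\frac1{2e}>\frac16.$$

Each $k$ is therefore removed with probability at least $1/(6g)$, which proves the claim.

Now suppose that at least half of the $\sigma_k^{l+1}$, $k\in K$, fail to divide $Z$. Apply the claim to them, and take any $\xi'$ that keeps the result nonzero.

In the remaining case, $Z=Z'\otimes\sigma$ with $\sigma_k^{l+1}=\sigma$ for more than half of $K$, because at most one $0/1$ vector divides $Z$. Take $\xi=e_i$ with $\sigma_i=1$. For those $k$, the pattern $\sigma_k^{l+2}$ does not divide $Z'$, so the claim supplies $\xi'$. ∎

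**Lemma 3.** *Let $\beta=0$ and $\gamma=1$. If $\sigma_k^{l+2}\otimes\sigma_k^{l+1}$ divides a nonzero $Z\in\mathcal U_l$, then $L\le l+2$.*

*Proof.* Write $Z=Z'\otimes\sigma_k^{l+1}$, where $Z'=Y\otimes\sigma_k^{l+2}\in\mathcal U_{l+1}$. Whenever $\sigma_{k,i}^{l+1}=1$, the tensor $u_i^{l+1}$ is a multiple of $Z'$. By (4) with $h=\rho(z^{l+1}(x_k))$, so is

$$\sum_jz_j^{l+2}(x_k)\,u_j^{l+2}\otimes e_j.$$

If $\sigma_{k,j}^{l+2}=0$, this forces $z_j^{l+2}(x_k)=0$. But slope $0$ means $z_j^{l+2}(x_k)<0$. Hence $\sigma_k^{l+2}$ is the all-ones vector. Every slice of $Z'$ then equals $Y\ne0$, so every $u_j^{l+2}$ is a multiple of $Y$ and $\dim\mathcal U_{l+2}=1$. ∎

*Proof of Theorem 2.* Start from a nonzero $Z\in\mathcal U_l$, where $0\le l<L$. Contract it through layers $l+1,\dots,L-1$, each time taking $K$ to be the set of indices not yet removed. If $\beta\ne0$, use Lemma 1 at each layer. If $\beta=0$, use Lemma 2 on consecutive pairs of layers; its hypothesis holds by Lemma 3. Contract all remaining layers in any way that keeps the result nonzero.

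This gives a product functional $b$ with $b(Z)\ne0$, such that $b(U_k^l)\ne0$ for at most $s\varepsilon_{L-1-l}$ indices. Taking $Z=u_i^l$ and using (5) proves part 1.

For part 2, take a nonzero $Z=u_i^0=\sum_kc_k(x_k)_iU_k^0$. Since $b(Z)\ne0$, at least one index remains. Hence $s\varepsilon_{L-1}\ge1$, which gives the stated bounds. ∎

### B. Counting and Compression Background

A *sign pattern* records which of several real numbers are nonnegative. We use the following known results.

**(F1)** [13, Ch. 3] $M$ linear forms on a space of dimension at most $W$ have at most $\sum_{j\le W}\binom Mj$ sign patterns. This sum is at most $(M+1)^W$, and it is at most $(eM/W)^W$ for real $0<W\le M$.

**(F2)** [13, Theorem 8.3] $M$ polynomials of degree at most $D$ in $W\le M$ variables have at most $2(2eMD/W)^W$ sign patterns.

**(F3)** [12, Theorem 6] Call a finite family of nonzero vectors *connected* if it cannot be split into two nonempty subfamilies whose spans meet only in $0$. If $(a_k\otimes b_k)_k$ is connected, then

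$$\dim\operatorname{span}(a_k\otimes b_k)\ge\dim\operatorname{span}(a_k)+\dim\operatorname{span}(b_k)-1.$$

Every finite family of nonzero vectors partitions into connected *components* whose spans form a direct sum.

**(F4)** [14] Let a class have growth function $\Pi$, and let $m'\epsilon\ge8$. The probability that some member has risk above $\epsilon$ and is consistent with $m'$ independent samples is at most $2\Pi(2m')2^{-\epsilon m'/2}$.

**Lemma 4.** *Assign to each pair of labeled sequences of length at most $s$ a class with $\Pi(2m)\le e^B$. With probability at least $1-\delta$, every classifier that is consistent with $S$ and belongs to the class of some pair of subsequences of $S$ has risk*

$$O\big((B+s\ln(em/s)+\ln(1/\delta))/m\big).$$

*Proof.* The bound is trivial if $m<4s$. Otherwise fix the two index sets and condition on their samples. Apply (F4) to the $m'\ge m/2$ other samples. Then take a union bound over the at most $(em/s)^{2s}$ pairs of index sets. ∎

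### C. Theorem 3: Counting the Patterns

By Theorem 2, $L=O(\ln^2(2s))$. There are thus $e^{O(s\Omega)}$ choices of $L$ and the widths, and we fix one. We describe the patterns in increasing order of layers, so the $\psi_k^{l-1}$ are known when layer $l$ is described. The *cost* of a choice is the logarithm of its number of possibilities. Any single layer can be listed at cost at most $s\Omega$.

#### 1) Layers far from the bottleneck

Let $l<L$ and $\varepsilon=\varepsilon_{L-1-l}$. For each neuron, specify the set of at most $\varepsilon s$ vectors given by Theorem 2. Then specify the sign pattern of $(\langle v_i^l,\psi_k^{l-1}\rangle)_k$, with $v_i^l$ in their span. By (F1), each of these choices has at most $(e/\varepsilon)^{\varepsilon s}\le e^{2s\sqrt\varepsilon}$ possibilities. Layer $l$ therefore costs at most

$$4s\Omega\sqrt{\varepsilon_{L-1-l}}. \tag{6}$$

If $\beta\ne0$, these costs sum to less than $22s\Omega$. Listing layer $L$ finishes the proof in this case.

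From now on $\beta=0$ and $\gamma=1$. Put $h=g^2$. The costs (6) for $l\le L-h$ sum to at most

$$4s\Omega\sum_{j\ge h-1}e^{-(j-1)/(48g)}=O\big(s\Omega\,g\,e^{-g/48}\big)=O(s\Omega).$$

It remains to describe the at most $h$ layers from $l_0=\max(1,L-h+1)$ to $L$.

#### 2) The last layers when $\Omega^2\le s$

List the patterns of layer $l_0$. By (2) and (5) with generic $b$, its preactivations are known quadratic polynomials in $\theta$ and the numbers $1/\kappa_i$. Together with the entries of $A^{(l_0)},\dots,A^{(L-1)}$, these make at most $W=(h+1)s$ variables.

Given the preceding patterns, the preactivations of each later layer are known polynomials of degree at most $h+1$ in these variables. There are at most $s\Omega\le W\Omega$ of them. By (F2), each layer has at most $2(2e(h+1)\Omega)^W$ possibilities. The total cost is

$$O\big(h^2s\ln(2h\Omega)\big)=O\big(s\ln^5(2\Omega)\big)=O(s\Omega).$$

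#### 3) The last layers when $\Omega^2>s$

Here we charge each layer to the growth of $D_l=\dim\operatorname{span}_k\psi_k^l$.

Tensoring the members of a family with nonzero vectors cannot lower its rank: contract with a functional that vanishes on none of those vectors. All patterns $\sigma_k^l$ are nonzero because $\mathcal N_w(x_k)\ne0$. Hence $D_l$ is nondecreasing and at most $s$.

The numbers $\Delta_l=D_{l+2}-D_{l-1}$, for $l_0\le l\le L-3$, thus sum to at most $3s$. Specify them in advance, at cost at most $h\ln(s+1)=O(s)$. The last three layers will be listed in full. Put $J=h\lceil\log_2(2s\Omega)\rceil$. We show that each layer $l$ with $l_0\le l\le L-3$ costs

$$O\Big(\Omega\Delta_l+\Omega+\big(Js+s\Omega/J\big)\ln(2s\Omega)\Big). \tag{7}$$

This suffices. We have $h=O(s)$ and $h\ln(2s\Omega)\le J$. Since $s<\Omega^2$, we also have $hJ\ln(2s\Omega)=O(\ln^6(2\Omega))=O(\Omega)$. So the costs (7) sum to $O(s\Omega)$.

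*Step 1: a short sketch of the layer.* For $\xi\in\mathbb R^{\Omega_l}$ and $a\in\mathbb R^s$, put

$$M_\xi a=\sum_ka_k\langle\xi,\sigma_k^l\rangle\,\psi_k^{l-1}.$$

Starting from $R_0=\mathbb R^s$, choose $\xi_j$ to maximize the rank of $M_\xi$ on $R_{j-1}$, and set $R_j=R_{j-1}\cap\ker M_{\xi_j}$. The minors are polynomials in $\xi$ of degree at most $s$, so we may take $\xi_j\in\{0,\dots,s\}^{\Omega_l}$.

These ranks sum to at most $s$. For some $j\le J$, the rank $r$ is therefore at most $s/J$. Put $R=R_j$ and $E=M_{\xi_j}R_{j-1}$, so that $\dim E=r$. Both spaces are determined by $j$ and the integers $\langle\xi_{j'},\sigma_k^l\rangle\in[0,s\Omega]$ for $j'\le j$. Specifying these costs $O(Js\ln(2s\Omega))$.

Following Flanders, we claim that

$$M_\xi R\subseteq E\quad\text{for every }\xi. \tag{8}$$

Suppose $a\in R$ and $M_\xi a\notin E$. Choose $a^1,\dots,a^r\in R_{j-1}$ whose images under $M_{\xi_j}$ form a basis of $E$. As $t\to0$, the images of $a^1,\dots,a^r,a/t$ under $M_{\xi_j+t\xi}$ converge to $r+1$ independent vectors. This contradicts the maximality of $r$.

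*Step 2: a known space containing the patterns.* Let $\bar\psi_k$ be $\psi_k^{l-1}$ modulo $E$, and define

$$H=\Big\{q\in\mathbb R^s:\ \sum_ka_kq_k\bar\psi_k=0\text{ for all }a\in R\Big\}.$$

By (8), $H$ contains each row $(\sigma_{k,i}^l)_k$. Let $\eta_k\in H^*$ be evaluation at coordinate $k$, which is nonzero because $\sigma_k^l\ne0$. Put $\chi_k=\eta_k\otimes\bar\psi_k$.

Every linear relation among the $\psi_k^l$ belongs to $R$, and so is also a relation among the $\chi_k$. Hence there is a linear map sending $\psi_k^l$ to $\chi_k$ for all $k$.

Split the nonzero $\chi_k$ into components $C$, and write $\operatorname{rk}_C$ for the rank of a family restricted to $C$. Put $\tau_k=\sigma_k^{l+2}\otimes\sigma_k^{l+1}$. Let $\iota_C=0$ if $\tau_k$ is constant on $C$, and $\iota_C=1$ otherwise. Then

$$\operatorname{rk}_C(\tau\otimes\chi)\ge\operatorname{rk}_C(\chi)+\iota_C.$$

If $(\tau_k\otimes\chi_k)_{k\in C}$ is connected, this follows from (F3), since distinct nonzero $0/1$ vectors are not parallel. If it splits into $C_1$ and $C_2$, its rank is at least $\operatorname{rk}_{C_1}(\chi)+\operatorname{rk}_{C_2}(\chi)$. That sum exceeds $\operatorname{rk}_C(\chi)$ because $(\chi_k)_{k\in C}$ is connected.

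The spans of the $\tau_k\otimes\chi_k$ over different components form a direct sum, and these vectors are linear images of the $\psi_k^{l+2}$. Applying (F3) to $\chi$ on each component gives

$$D_{l+2}\ge\sum_C\big(\operatorname{rk}_C(\bar\psi)+\operatorname{rk}_C(\eta)-1+\iota_C\big)\ge D_{l-1}-r+\sum_C\big(\operatorname{rk}_C(\eta)-1+\iota_C\big).$$

Call $C$ *flat* if $\operatorname{rk}_C(\eta)=1$ and $\iota_C=0$. Let $G$ be the union of the other components. Each of those has $\operatorname{rk}_C(\eta)\le2(\operatorname{rk}_C(\eta)-1+\iota_C)$. The restriction of $H$ to the coordinates in $G$ therefore satisfies

$$\dim H|_G\le2(\Delta_l+r). \tag{9}$$

*Step 3: flat components contribute nothing modulo $E$.* Let $C$ be flat. If $\eta_{k'}=\lambda\eta_k$, then $\sigma_{k'}^l=\lambda\sigma_k^l$, which forces $\lambda=1$. So $\eta_k$ and $\sigma_k^l$ are constant on $C$.

Compose the map $\psi_k^l\mapsto\chi_k$ with the projection onto the summand of $C$, and drop the common factor $\eta_k$. The result is a linear map sending $\psi_k^l$ to $\bar\psi_k$ for $k\in C$, and to $0$ for all other $k$. Follow it by any functional $\ell$, and apply this to the factors of $\Lambda(w)=\sum_kc_kU_k^l\otimes\psi_k^l$ up to layer $l$. By (2),

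$$\sum_{k\in C}c_k\,\ell(\bar\psi_k)\,U_k^l\in\mathcal U_l.$$

The common value of $\tau_k$ on $C$ divides this tensor. Since $l+2<L$, Lemma 3 shows that the tensor is zero. As $\ell$ was arbitrary, the coefficients in (5) satisfy $\sum_{k\in C}\theta_k\bar\psi_k=0$.

Indices outside all components have $\bar\psi_k=0$. Taking $b$ generic in (5), we obtain

$$\kappa_iv_i^l=\sum_{k\in G}\theta_k\,\sigma_{k,i}^l\,\psi_k^{l-1}+\nu_i,\qquad\nu_i\in E,\quad\kappa_i\ne0. \tag{10}$$

*Step 4: the description.* Specify $G$ and the signs of the $\kappa_i$, at cost at most $s+\Omega$. Next specify each row $(\sigma_{k,i}^l)_{k\in G}$. A subspace of dimension $D$ contains at most $2^D$ vectors with $0/1$ entries, because some $D$ coordinates determine its elements. By (9), the rows cost at most $2\Omega(\Delta_l+r)$.

By (10), the numbers $|\kappa_i|z_i^l(x_k)$ are now known linear forms in $\theta$ and the $\nu_i$. These are at most $s+r\Omega$ real variables. By (F1), the signs cost at most $(s+r\Omega)\ln(s\Omega+1)$, and they determine the patterns of layer $l$. Since $r\le s/J$, this proves (7) and Theorem 3. ∎

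### D. Theorem 1: The Depth-Free Bound

Let $w$ satisfy Assumptions 1–3. Reduce it, and rescale its output so that $\Lambda(w)$ is the SVM solution. Let $T_1$ index the at most $s$ samples of Assumption 3.

*Truncation.* As $\dim\mathcal U_L=1$, we can write $u_i^L=p_iu$ with $u\ne0$ and all $p_i\ne0$. Put

$$t(x)=\sum_ip_i\,\rho(z_i^L(x)).$$

This is a reduced network of depth $L$, and its path tensor $\Lambda'$ satisfies $\Lambda(w)=u\otimes\Lambda'$.

The vector $z^{L+1}(x)$ is $t(x)$ times a fixed vector. Hence $U^L(x)$ depends only on $\operatorname{sgn}t(x)\in\{-1,0,1\}$. So does $\lambda(x)=\langle u,U^L(x)\rangle$, and $\mathcal N_w(x)=\lambda(x)t(x)$. In particular, the classifier is a function of $\operatorname{sgn}t$.

*Locating $\Lambda'$.* Contracting the identity in Assumption 3 shows that $\Lambda'\in F=\operatorname{span}\{\psi_k^L:k\in T_1\}$. By Assumption 2, $\Lambda'$ has least norm among the $V\in F$ with

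$$y_k\lambda(x_k)\langle V,\psi_k^L\rangle\ge1\qquad(k\le m).$$

By the optimality conditions, $\Lambda'$ lies in the span $F'$ of the orthogonal projections onto $F$ of those $\psi_k^L$ whose constraints are tight. Choose a set $T_2$ of at most $s$ tight constraints whose projections span $F'$.

For $k\in T_2$, the value $\langle\Lambda',\psi_k^L\rangle=t(x_k)$ has modulus $1/|\lambda(x_k)|$. It therefore depends only on its own sign. An element of $F'$ is determined by its inner products with the $\psi_k^L$, $k\in T_2$. Thus $\Lambda'$ lies in

$$\mathcal V=\{V\in F':\ \langle V,\psi_k^L\rangle\text{ is constant on each of the two sign classes of }T_2\},$$

and $\dim\mathcal V\le2$.

Given the samples in $T_1$ and $T_2$, the space $\mathcal V$ is determined by their patterns up to layer $L$ and by the sign classes. All training outputs are nonzero, so Theorem 3 applies to these at most $2s$ inputs. There are thus $e^{O(s\Omega)}$ possibilities for $L$, the widths and $\mathcal V$.

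*Counting classifiers.* Fix these data. Consider all reduced networks $t$ with these widths and with path tensor $V\in\mathcal V$.

For a hidden neuron $(l,i)$ and a path from it to the output, the corresponding subtensor of $V$ is linear in $V$ and is a multiple of $v_i^l$. For at least one such path it is nonzero. Since $\dim\mathcal V\le2$, we can fix at most two paths, depending only on $\mathcal V$ and the neuron, whose subtensor maps have the same common kernel as all of these maps. Up to a positive factor, $v_i^l$ is then plus or minus one of these two subtensors. This gives at most $4^{L\Omega}$ choices for the whole network.

Fix these choices and any $2m$ inputs. Given the patterns of these inputs in the earlier layers, (2) shows that the signs in the next layer are those of at most $2m\Omega$ known linear forms on $\mathcal V$. The same holds for the output. In dimension at most two, $M\ge1$ linear forms have at most $5M$ sign vectors in $\{-1,0,1\}^M$. The number of labelings is therefore at most

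$$8\cdot4^{L\Omega}(10m\Omega)^{L+1},$$

where the factor $8$ counts the maps from $\operatorname{sgn}t$ to labels.

Since $L=O(\ln^2(2s))$ and $\ln m=\ln s+\ln(m/s)$, the logarithm of this number is $O(s\Omega+s\ln(em/s))$. The same bound holds after taking the union over $L$, the widths and $\mathcal V$. Lemma 4 now gives (3). ∎

### E. Theorem 4: A Matching Lower Bound

#### 1) A family of max-margin networks

Take inputs $x=(x_0,\zeta_1,\dots,\zeta_q)\in\mathbb R\times\mathbb C^q$, regarded as a real Euclidean space. Here $q=2r+1$ and $r=\lfloor s/32\rfloor-1$. Write $\|\zeta\|_1=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$. For an integer $M\ge2$, put $a=\pi/(4M)$ and $\nu=\cos a+\sin a\in(1,\sqrt2)$.

A member of the family is specified by a list $\mathcal E$ of $N$ vectors in $\{\pm1\}^q$ and by phases $\omega_k=e^{2\mathrm iaj_k}$, where $0\le j_k<M$ are integers and $j_1=0$. It has one hidden layer, with $4N+2$ neurons of two types.

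- For each $\epsilon\in\mathcal E$ and $\upsilon\in\{\pm1,\pm\mathrm i\}$, one neuron has incoming weights $(0,\upsilon\epsilon_1\omega_1,\dots,\upsilon\epsilon_q\omega_q)$ and output weight $1/(\gamma-\beta)$.
- Two neurons have incoming weights $(\pm1,0,\dots,0)$ and output weight $-1/(\gamma-\beta)$.

Since $\rho(t)+\rho(-t)=(\gamma-\beta)|t|$, the network computes

$$\mathcal N(x)=\sum_{\epsilon\in\mathcal E}\Big\|\sum_k\epsilon_k\bar\omega_k\zeta_k\Big\|_1-|x_0|. \tag{11}$$

Put $p=1/(2N)$ and $O_k=\{\omega_k\upsilon e^{\pm\mathrm ia}:\upsilon\in\{\pm1,\pm\mathrm i\}\}$, a set of eight points. We define a *pool* of $8Mq+16$ labeled points.

- A positive point has $x_0=\pm p$ and exactly one nonzero $\zeta_k$, which is an odd power of $e^{\mathrm ia}$. Let $G_k$ be the sixteen such points with $\zeta_k\in O_k$.
- A negative point has $x_0=\pm1$, $\zeta_1\in pO_1$, and all other coordinates zero. Let $G_0$ be these sixteen points.

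The pool depends only on $q$, $M$ and $N$. By (11), the output is at least $N\nu-p>0$ on positive points, with equality on $G_1,\dots,G_q$. It equals $\nu/2-1<0$ on $G_0$.

Consider a neuron with incoming weights $v$ and slope $\sigma_v(x)$. Each $G_k$ sums to zero and contains no point orthogonal to $v$. Hence

$$\sum_{x\in G_k}\sigma_v(x)\,x=(\gamma-\beta)\sum_{x\in G_k,\ \langle v,x\rangle>0}x.$$

Let $v_{[k]}$ denote the projection of $v$ on coordinate $\zeta_k$. The last sum takes the following values.

| Neuron | $G_k$, $k\ge1$ | $G_0$ |
|---|---|---|
| First type | $4\nu\,v_{[k]}$ | $4\nu p\,v_{[1]}$ |
| Second type | $8p\,v$ | $8v$ |

Choose $\alpha_0=(pq+\nu/2)/(1-p^2)$, $\alpha_1=1+p\alpha_0$, and $\alpha_k=1$ for $k\ge2$. The table gives

$$\sum_{k\ge1}\alpha_k\sum_{x\in G_k}\phi(x,w)-\alpha_0\sum_{x\in G_0}\phi(x,w)=4\nu(\gamma-\beta)^2\Lambda(w). \tag{12}$$

So $\Lambda(w)$ is a positive combination of the vectors $y\phi(x,w)$ over $16(q+1)\le s$ pool points.

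If $\beta\gamma>0$, we may append $d-1$ one-neuron layers, each computing $t\mapsto\rho(t)/\gamma$. This multiplies $\Lambda$ by $\gamma^{1-d}$ and each feature vector by $\gamma^{d-1}$ or $\beta^{d-1}$. These factors have the same sign, so the combination stays positive. The outputs of each sign are multiplied by a positive constant.

Finally, rescale the positive and the negative pool points by two positive constants, so that $y\mathcal N(x)=1$ on every $G_k$. We will add finitely many *probes*, each labeled $+1$ and each with nonzero output under every network used. Scale them so that they are distinct from each other and from the pool, and so that all these outputs have modulus at least $1$.

Suppose a sample contains the whole pool, and a network of the family classifies the sampled probes correctly. Then every margin is at least $1$, and (12) gives the optimality conditions of the SVM. That network satisfies Assumptions 1–3.

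In both constructions below, the probes have total mass at most $1/2$, and the remaining mass is spread uniformly over the pool. The events that two given probes are missing from $S$ are negatively correlated. Any count of missing probes thus has variance at most its mean. The notation $o(1)$ refers to $s\to\infty$, uniformly in the other parameters.

#### 2) The term $s\Omega$

Let $M=2$, all $\omega_k=1$, $N_0=\lfloor(\Omega-2)/8\rfloor$ and $N=2N_0$. The width is at most $\Omega$. Since $N_0\le2^{r-1}$, we can fix distinct $a_1,\dots,a_{N_0}\in\{\pm1\}^r$ with first entry $1$. For arbitrary $b_1,\dots,b_{N_0}\in\{\pm1\}^r$, let $\mathcal E$ consist of the vectors $(1,a_i,b_i)$ and $(1,-a_i,-b_i)$.

For $i\le N_0$ and $j\le r$, probe $(i,j)$ has $x_0=2N_0r+1$ and $\zeta=(r,a_i,e_j)$. Before rescaling, (11) gives the output

$$\sum_{i'}2\max\big(r,\ |\langle a_{i'},a_i\rangle+b_{i',j}|\big)-2N_0r-1=b_{i,j},$$

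because $|\langle a_{i'},a_i\rangle|\le r-2$ for $i'\ne i$.

Give each probe mass $1/m$. The pool has at most $s$ points and $m\ge s^2$, so it is entirely sampled with probability $1-o(1)$. Each probe is missing with probability at least $1/4$. By Chebyshev's inequality, at least $N_0r/8$ probes are missing with probability $1-o(1)$.

Set $b_{i,j}=-1$ exactly on the missing probes. The risk is at least $N_0r/(8m)$, which is at least a constant times $s\Omega/m$.

#### 3) The term $s\ln(em/s)$

Let $\mathcal E=\{(1,\dots,1)\}$ and $M=\lceil m^{1/4}\rceil$. For $2\le k\le q$ and $1\le j<M$, probe $(k,j)$ has $x_0=\nu$, $\zeta_k=e^{2\mathrm iaj}$, and all other coordinates zero. Its output in (11) is $1-\nu<0$ if $j=j_k$. Otherwise the output is at least $\cos2a+\sin2a-\nu>0$.

Give each probe mass $(\ln m)/(16m)$. Since $s\le\sqrt m$, the probes have total mass $o(1)$. The pool has $O(m^{3/4})$ points, so it is entirely sampled with probability $1-o(1)$.

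Each probe is missing with probability at least $m^{-1/8}$, and $(M-1)m^{-1/8}\to\infty$. By Chebyshev's inequality, a given $k$ has a missing probe with probability $1-o(1)$. By Markov's inequality, at least half of the $k\ge2$ have one, again with probability $1-o(1)$.

For those $k$, let $j_k$ index a missing probe. For the others, put $j_k=0$. All sampled probes are classified correctly, and the risk is at least $(q-1)(\ln m)/(32m)$.

Using whichever construction gives the larger risk proves Theorem 4. ∎

### F. Theorem 5: Dropping the Max-Margin Assumption

Networks with $\Lambda(w)=0$ give a single constant classifier, which we add to every class below. We may therefore consider reduced networks spanned by at most $s$ samples.

**Lemma 5.** *For a reduced network spanned by $x_1,\dots,x_s$, there is $L^*=O(\ln^2(2s))$, with $L^*\le d$, such that the classifier is a function of $\operatorname{sgn}\langle V,\psi^{L^*}(x)\rangle$ for some $V\in\operatorname{span}_k\psi_k^{L^*}$.*

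*Proof.* If $\gamma\ne0$, take $L^*=L$ and use Theorem 2 and the truncation in Appendix D, neither of which needs the margin.

If $\gamma=0$, then $\beta\ne0$, since otherwise $\Lambda(w)=0$. Changing signs and scales gives a ReLU network with patterns $\sigma_i^l=\mathbf 1\{z_i^l>0\}$. Equations (2), (4), (5) and Lemma 2 remain valid for these patterns.

Let $\mathcal U_l(\vartheta)$ be the span of those elements of $\mathcal U_l$ that are combinations of at most $\vartheta$ of the $U_k^l$. Put $\mu=1-1/(24g)$. Suppose $Z\in\mathcal U_l$ is a combination of distinct tensors $U_k^l$, $k\in K$, where $|K|\ge2$ and $l+2\le d$. We claim that every double slice of $Z$ lies in $W=\mathcal U_{l+2}(\mu|K|)$.

If not, $Z$ has a nonzero image $\bar Z$ in $(\mathcal U_{l+2}/W)\otimes\mathbb R^{\Omega_{l+2}}\otimes\mathbb R^{\Omega_{l+1}}$. Suppose $\sigma_k^{l+2}\otimes\sigma_k^{l+1}$ divides $\bar Z$. The supports $P'$ and $P$ of these two patterns are then determined by $\bar Z$.

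By (4), the double slices of $Z$ have the form $A_{ji}^{(l+1)}q_iu_j^{l+2}$ for some numbers $q_i$. On $P'\times P$ they are equal and nonzero modulo $W$. Hence the submatrix of $A^{(l+1)}$ on $P'\times P$ has rank one. The vector $\rho(z^{l+2}(x_k))$ vanishes off $P'$. On $P'$ it is positive and lies in the column space of this submatrix. It is thus determined up to a positive factor, and it determines all later patterns.

So $\bar Z$ determines $U_k^l$, and at most one $k\in K$ can give a divisor. Apply Lemma 2 to $\bar Z$ and the other indices. We get a contraction of $Z$ outside $W$ that removes at least $(|K|-1)/(12g)\ge|K|/(24g)$ indices. By the definition of $W$, that contraction lies in $W$. This contradiction proves the claim.

We have $\mathcal U_0=\mathcal U_0(s)$. The slices of $\mathcal U_l$ span $\mathcal U_{l+1}$ because the network is reduced, and slices of $\mathcal U_l(1)$ lie in $\mathcal U_{l+1}(1)$. By induction,

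$$\mathcal U_{2j}=\mathcal U_{2j}\big(\max(1,s\mu^j)\big)\qquad(2j\le d).$$

Put $l_1=2\lceil24g\ln s\rceil$. If $d\le l_1+2$, take $L^*=d$. Otherwise take $L^*=l_1+2$, and note that $\mathcal U_{l_1}$ is spanned by the nonzero tensors $U_k^{l_1}$ that it contains.

Fix such a $k$, and let $P_l$ be the support of $\sigma_k^l$. Taking slices shows that $u_i^l=a_i^lU_k^l$ with $a_i^l\ne0$, for all $l>l_1$ and $i\in P_l$. By (4), for $l_1<l<d$ and $i\in P_l$, the weight $A_{ji}^{(l)}$ equals $a_i^l/a_j^{l+1}$ if $j\in P_{l+1}$, and equals $0$ otherwise. Consequently

$$a_j^{l+1}z_j^{l+1}(x_k)=\sum_{i\in P_l}a_i^l\,z_i^l(x_k)\qquad(j\in P_{l+1}).$$

All preactivations in this identity are positive, so the $a_j^{l+1}$ share one sign. For $l\ge L^*$, the $a_i^l$ also share one sign, and the identity shows that the two signs agree. The columns of $A^{(l)}$ indexed by $P_l$ are therefore nonnegative for $L^*\le l<d$.

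Every neuron above layer $l_1$ lies on a path with nonzero product, and so belongs to $P_l$ for some such $k$. Thus $A^{(l)}\ge0$ for $L^*\le l<d$, and

$$\mathcal N_w(x)=A^{(d)}\cdots A^{(L^*)}\rho(z^{L^*}(x)).$$

The path tensor of this shorter network is the contraction of $\Lambda(w)$ with all-ones vectors above layer $L^*$. It lies in $\operatorname{span}_k\psi_k^{L^*}$, as required. ∎

*Proof of Theorem 5.* Given the spanning samples, list $L^*$, the widths, and the patterns of those samples up to layer $L^*$. For each of these layers, also list the signs of the $\kappa_i$ in (5) for a generic $b$. This costs $O(L^*s\Omega)$.

Now take any $2m$ inputs. Given their patterns in the earlier layers, (2) and (5) show that their patterns in the next layer are determined by the sign pattern of at most $2m\Omega$ known linear forms in $\theta\in\mathbb R^s$. By (F1), there are at most $(2em\Omega/s)^s$ possibilities per layer. Applying (F1) to the output forms and to their negatives gives at most $(2em/s)^{2s}$ possibilities for the three-valued output signs.

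Hence $\ln\Pi(2m)=O\big(\ln^2(2s)\,(s\Omega+s\ln(em/s))\big)$, and Lemma 4 completes the proof. ∎
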